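# On the Order of Marginals Needed to Identify Double Triangular Latent Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Gu showed that two triangular blocks in the measurement graph can replace the customary two pure children per latent variable when identifying a causal model with $K$ binary latent variables. We ask how many observed variables must be examined jointly for this guarantee to take effect. For graphs of bounded in-degree with known blocks, the worst-case answer is proportional to a graph parameter that we call the *span*. The span is $1$ for pure children and can be as large as $K$. For the lower bound, we construct sparse double triangular models with independent latent variables and strong edges, in which any $\delta K$ observed variables are independent fair coins, for a constant $\delta>0$. On the same graphs, marginals of linear order fail at almost every parameter value. We also find a sharp noise threshold $\eta_*\approx0.110$. Below it, $O(\log K)$ samples distinguish any sparse double triangular model from pure noise. Above it, exponentially many can be necessary.

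## 1 Introduction

Identifiability theorems for latent causal models assume that the whole observed distribution is known. Learning procedures usually work with much less. Tetrad and tensor rank tests inspect a few variables at a time (Silva et al., 2006; Chen et al., 2024), and so does the efficient graph recovery algorithm of Kivva et al. (2021). Sometimes the data contain nothing more: in an assessment administered in booklets, each student answers a small part of the item pool. Pure children suit these settings, because each one reports directly on a single latent variable.

Lee and Gu (2025) replaced pure children by the much weaker *double triangular* condition. A triangular block reveals the latent variables one after another, and each step may rely on all earlier ones. Their proof accordingly uses the joint table of at least $2K+1$ variables. Is such a large table needed, even when every observed variable has few parents?

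We show that it is, up to a constant factor. Moreover, a sparse model can satisfy all their conditions, have well separated conditional distributions, and still be exponentially close to a sequence of coin flips. To our knowledge, neither the order of marginals nor the dependence of the sample size on $K$ has been studied under this condition.

**Organization and main contributions.** Section 2 describes the model. Section 3 states the following results, which are proved in the Appendix.

(a) *A sufficient order.* With in-degree $d$, span $s$ and known blocks, marginals of order $22d^3s$ determine the measurement graph and all conditional distributions (Theorem 1).

(b) *A matching necessary order.* Order proportional to $s$ is needed (Theorem 2 and Corollary 1). On the graphs we construct, this holds for almost all parameters, including monotone ones (Theorem 3).

(c) *A phase transition.* The sample size needed to detect any latent structure jumps from logarithmic to exponential in $K$ at noise level $\eta_*$ (Theorem 4).

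### 1.1 Other related works

**Discrete latent causal models.** Zhang et al. (2026) prove generic identifiability when the two blocks merely have unit diagonals, and obtain root-$N$ rates for a main-effect model with fixed dimensions. Our graphs satisfy their graphical conditions too. Kivva et al. (2021) recover any measurement graph with linearly independent columns by calling a mixture oracle on triples. Theorem 3 shows that, for binary responses, answering those calls can require marginals of order proportional to $K$.

**Hard latent variable models.** Parity constructions are a standard source of hardness for hidden Markov models and mixtures (Mossel and Roch, 2005; Chen and Moitra, 2019). Sample size lower bounds are known for overcomplete hidden Markov models (Sharan et al., 2017) and for separated product mixtures (Gordon et al., 2024). These results do not address double triangular graphs. The difficulty here is to reconcile two requirements. Triangularity lets one solve for the latent variables by successive local steps, in two disjoint ways. Yet no small group of observed variables may carry any redundancy.

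**Borrowed tools.** Our upper bound localizes the simultaneous diagonalization argument familiar from Chang (1996). Obtaining limited independence from parity-like functions on an expander is an idea from pseudorandomness (Goldreich, 2000; Mossel et al., 2006). The shrinking and growing layers of our graph are inspired by the codes of Spielman (1996). The noise threshold reflects channel resolvability (Wyner, 1975; Han and Verdú, 1993).

## 2 Background

### 2.1 Model setup and assumptions

The latent vector $H\in\{\pm1\}^K$ has law $\pi$, which is Markov to a DAG $\Lambda$. The observed variables $X_1,\dots,X_J\in\{\pm1\}$ are independent given $H$. The measurement graph is a $J\times K$ binary matrix $\Gamma$, so we also call observed variables *rows* and latent variables *columns*. Row $j$ has parent set $\mathrm{pa}(j)\subseteq[K]$. Its conditional distribution is described by the *table*
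$$f_j(h)=\mathbb E[X_j\mid H=h],$$
which depends only on $h_{\mathrm{pa}(j)}$.

**Assumption 1 (Nondegeneracy).** All entries of $\pi$ are positive, and each $f_j$ takes different values at different configurations of its parents.

Every model below satisfies Assumption 1, and every column has a child. If the law of $(X,H)$ is also faithful to the full graph, the model is a *binary latent causal model* (BLCM) in the sense of Lee and Gu (2025). For any DAG on binary variables, the unfaithful parameters form a Lebesgue null set (Meek, 1995).

**Definition 1 (Admissible graph).** The graph $\Gamma$ is *admissible*, with blocks $S_1,S_2,S_3$ partitioning $[J]$, if:

1. the rows in $S_1$, and likewise those in $S_2$, form a $K\times K$ matrix that is triangular with unit diagonal after permuting rows and columns;
2. every column has a child in $S_3$;
3. for all $k\ne l$, some child of $k$ is not a child of $l$ (the subset condition).

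Theorems 1 and 2 of Lee and Gu (2025) show that a BLCM with an admissible graph is identifiable from $\mathbb P(X)$, among BLCMs with at most $K$ latent variables. Identification is up to label permutation, sign flips and Markov equivalence. We use one of their lemmas.

**Lemma 1 (Lee and Gu, 2025, Lemma 1).** If a set $A$ of rows and its parents form a square triangular matrix with unit diagonal, then the conditional probability table of $X_A$ given these parents is invertible.

### 2.2 Objective: Identifiability from marginals

The *marginals of order $r$* are the laws of $X_B$ for $|B|\le r$. We ask how large $r$ must be for them to determine $\Gamma$ and the tables, up to label permutation and sign flips. We leave out $\pi$, whose highest-order interaction is invisible below order $K$ even if all children are pure.

**Definition 2 (Span).** A subset $A$ of a triangular block is *closed* if its parents are exactly the diagonal columns of its rows. The *span* of $\Gamma$ is the least $s$ such that, in each of $S_1$ and $S_2$, every column is a parent of a closed set with at most $s$ rows.

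Unions of closed sets in one block are closed, and Lemma 1 applies to every closed set. Two identity blocks have span $1$. A bidiagonal block has in-degree $2$ and span $K$, the largest possible.

### 2.3 Notations

Write $\mathrm{pa}(B)=\bigcup_{j\in B}\mathrm{pa}(j)$ and $f_B=(f_j)_{j\in B}$. The *in-degree* is $\max_j|\mathrm{pa}(j)|$. A model is *$\gamma$-separated* if the values of each table at different parent configurations differ by at least $\gamma$. It has *noise at most $\eta$* if every $\mathbb P(X_j=1\mid H=h)$ lies in $[0,\eta]\cup[1-\eta,1]$.

Let $\mathbb U$ be the uniform law on $\{\pm1\}^J$ and let $\mathrm{TV}$ denote total variation distance. Let $\mathrm{Ent}$ be the binary entropy function in bits. Define $\eta_*\approx0.110$ as the solution of $\mathrm{Ent}(\eta_*)=1/2$ in $(0,1/2)$. For $x\le1/2$, at most $2^{\mathrm{Ent}(x)J}$ subsets of $[J]$ have size at most $xJ$.

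## 3 Main Results

### 3.1 Sufficient Order

**Theorem 1 (Small span suffices).** Consider models with admissible graphs, common blocks $S_1,S_2,S_3$, in-degree at most $d$ and span at most $s$.

(a) If two such models have the same marginals of order $22d^3s$, then they have the same measurement graph and tables, up to label permutation and sign flips.

(b) Suppose also that the models are $\gamma$-separated and have independent latent variables with $\mathbb P(H_k=1)\in[1/3,2/3]$. Then $\Gamma$ can be recovered with probability at least $0.99$ from $C(d,s,\gamma)\log J$ samples.

Thus sparse blocks of bounded span behave like pure children, however large $K$ is. Neither part assumes faithfulness.

### 3.2 Necessary Order

The following construction is our main result.

**Theorem 2 (Identifiable models that imitate noise).** For every $\eta\in(\eta_*,1/2)$ there are constants $d,\gamma,\delta,c>0$ with the following property. For all large $K$ there is a model with $K$ independent uniform latent variables and $J\le3K$ such that:

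(a) the graph is admissible and has in-degree at most $d$;

(b) the model is $\gamma$-separated, and changing any one parent of $X_j$ moves $\mathbb P(X_j=1\mid H)$ from below $\eta$ to above $1-\eta$, or conversely;

(c) any set of at most $\delta K$ observed variables is independent and uniform;

(d) $\mathrm{TV}(\mathbb P(X),\mathbb U)\le e^{-cK}$.

*Proof sketch.* Each table is a perturbed parity with a distinguished parent, its *pivot*. The table averages to zero over its pivot, and also over any two parents. For (c), it therefore suffices that every small set of rows contains a row that shares with no other row either its pivot or two of its parents.

We triangularize $S_1$ and $S_2$ in opposite orders and begin each order with a layered gadget. A set of rows without such unshared parents must grow as it passes through shrinking layers, until it occupies a constant fraction of one. It then keeps a constant fraction through growing layers, and so has linear size.

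For (d), we add random edges to bound the $L^2$ norm of a slightly less noisy model, outside a rare event. By (c), the remaining noise shrinks every nonconstant Fourier coefficient exponentially. ∎

The exact independence in (c) is a special choice of parameters, and it violates faithfulness. The failure of identification depends on neither feature.

**Theorem 3 (Generic failure).** Let $\Gamma$ and $\delta$ be those constructed for Theorem 2, and let the latent DAG be complete. Let $\tilde\Gamma$ be $\Gamma$ or any graph obtained by adding edges to it. For almost every $(f,\pi)$ on $\Gamma$, and almost every $\tilde f$ on $\tilde\Gamma$ in a neighborhood of $f$, there is a $\tilde\pi$ such that $(f,\pi)$ and $(\tilde f,\tilde\pi)$ are BLCMs with the same marginals of order $\lfloor\delta K/2\rfloor$.

**Remark 1 (Monotone responses).** Strictly monotone tables form a nonempty open set, so Theorem 3 covers almost all of them. Taking $\tilde\Gamma=\Gamma$ shows that these marginals place no local restriction on the tables, even when the graph is known.

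**Corollary 1 (The order is proportional to the span).** There are constants $d_0,s_0,\delta'>0$ such that the following holds for $d\ge d_0$ and $s_0\le s\le K$. Among the BLCMs of Theorem 1(a) with $K$ latent variables, the least order of marginals that always determines $\Gamma$ lies between $\delta's$ and $22d^3s$.

### 3.3 Sample Size

**Theorem 4 (Sharp noise threshold).**

(a) Fix $\eta<\eta_*$ and $d$. There is a test using $O(\log K)$ samples that distinguishes $\mathbb U$ from all models with $K$ latent variables, $J\ge2K$, in-degree at most $d$ and noise at most $\eta$. Both error probabilities tend to zero uniformly as $K\to\infty$.

(b) Fix $\eta\in(\eta_*,1/2)$ and take $d,\gamma,c$ from Theorem 2. For all large $K$ there are two BLCMs with different admissible graphs and common blocks, each with in-degree at most $d$, noise at most $\eta$, separation $\gamma/2$ and independent latent variables with $\mathbb P(H_k=1)\in[1/3,2/3]$, such that, given $N$ samples:

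- every test of either model against $\mathbb U$ has error probabilities summing to at least $1-2Ne^{-cK}$;
- every estimator of $\Gamma$ fails under one of them with probability at least $1/2-2Ne^{-cK}$.

**Remark 2 (Interpretation).** A balanced response with noise $\eta$ carries $1-\mathrm{Ent}(\eta)$ bits about $H$. Two triangular blocks supply $2K$ responses. Their total information exceeds the $K$ bits in $H$, which forces dependence among them, precisely when $\eta<\eta_*$. Pure children have no such threshold, since Theorem 1(b) applies at every fixed noise level. The models in Theorem 4(b) satisfy all the hypotheses of Theorem 1(b), with only the span growing in $K$.

## 4 Discussion

The double triangular condition covers models with very different statistical behavior. For sparse graphs with known blocks, the span measures the worst-case difference. A designer who plans to use short booklets or low-order moments can therefore protect identifiability by keeping the span small.

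Several questions remain. First, Theorem 1 assumes known blocks, and we do not know whether this is necessary. Second, our constants are poor, and our in-degree grows as $\eta$ approaches $\eta_*$. The smallest in-degree that forces linear order is unknown. Finally, Theorem 3 covers monotone tables, but Theorem 4(b) uses parity-like ones. Whether sparse monotone models can require exponentially many samples is open.

# Appendix

Appendix A proves the main results. The lemmas stated there are proved in Appendix B.

## A Proof of main results

### A.1 Proof of Theorem 1

Tildes refer to the second model.

**Lemma 2.** Let $I\subseteq[J]$. If two models as in Theorem 1 have the same marginals of order $11d^2s|I|$, then $f_I(H)$ and $\tilde f_I(\tilde H)$ have the same law.

Under the hypothesis of part (a), this applies whenever $|I|\le d+1$.

*Step 1: Identify the graph.* The support of $f_I(H)$ has $2^{|\mathrm{pa}(I)|}$ points. So unions of at most $d+1$ parent sets have equal sizes in the two models. By inclusion–exclusion, as in Kivva et al. (2021), so do intersections.

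Fix a column $k$ and choose one of its children. While the chosen rows have another common parent $l$, add a child of $k$ that is not a child of $l$. This gives a set $I_k$ of at most $d$ rows whose only common parent is $k$. In the second model these rows also have exactly one common parent, say $\tau(k)$.

Comparing intersections over $I_k\cup\{j\}$ shows that $j$ is a child of $k$ in the first model exactly when it is a child of $\tau(k)$ in the second. The columns of $\Gamma$ are distinct and both models have $|S_1|$ columns, so $\tau$ is a bijection. Relabel so that it is the identity.

*Step 2: Identify the tables.* For each $i\in I_k$, Assumption 1 gives a function with $H_k=\phi_{k,i}(f_i(H))$. By Lemma 2, the variables $\phi_{k,i}(\tilde f_i(\tilde H))$, $i\in I_k$, coincide and take both values $\pm1$. Since $\tilde\pi$ is positive, their common value depends only on the common parent $\tilde H_k$. After a sign flip it equals $\tilde H_k$.

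Choose $i_k\in I_k$ for each $k$, and apply Lemma 2 to $I=\{j\}\cup\{i_k:k\in\mathrm{pa}(j)\}$. The pair $(f_j(H),H_{\mathrm{pa}(j)})$ has the same law in both models. Hence $f_j=\tilde f_j$, proving (a).

*Step 3: Sample size.* Put $r=22d^3s$. If two models in (b) have different graphs, Step 1 shows that $|\mathrm{pa}(I)|$ differs between them for some $|I|\le d+1$. The proof of Lemma 2 then supplies at most $r$ rows on which the marginals differ. That proof uses only the two subgraphs formed by these rows and their parents.

Up to relabeling there are finitely many such pairs of subgraphs, and their parameters range over compact sets. So some cell probability differs by at least a constant $\Delta(d,s,\gamma)>0$.

There are at most $(2J+1)^r$ cells of order at most $r$. By Hoeffding's inequality, $C\log J$ samples estimate all of them within $\Delta/3$ with probability at least $0.99$. Output the graph of any model in the class that fits the estimates within $\Delta/3$. ∎

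### A.2 Construction of the graph

We use a standard expansion property.

**Lemma 3.** For every $\rho\ge1$ there is a $\delta_0\in(0,1)$ with the following property. Given $n$ columns and at most $\rho n$ rows, one can give each row at most $20$ parents so that, for every set $B$ of at most $\delta_0n$ rows, at least $10|B|$ columns have exactly one child in $B$.

Fix $\varepsilon\in(0,1/3)$ and put $\rho=528/\varepsilon$. To *wire* a family of rows into a set of columns means to add the edges given by Lemma 3. For large $K$, let $t$ be the largest integer with $22\cdot8^t\le\varepsilon K$. Then $8^t>\varepsilon K/176$, so $3K\le\rho8^t$.

**Gadget.** A gadget has column layers $V_0,\dots,V_t$ and $U_1,\dots,U_{t+1}$, with $|V_i|=|U_i|=8^i$. Put $U_0=\emptyset$. The layers are ordered as
$$U_{t+1}<\dots<U_1<V_0<\dots<V_t. \tag{1}$$
Each column is the pivot of one *gadget row*. A pivot is always a parent of its row. The other parents are as follows.

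- For $1\le i\le t$, wire the rows with pivots in $V_i$ into $V_{i-1}$.
- For $0\le i\le t$, consider the at most $2\cdot8^i$ rows with pivots in $V_i\cup U_i$. Give them pairwise disjoint triples of parents in $U_{i+1}$. Also wire them into a set of $2\cdot8^i$ other columns of $U_{i+1}$.

A gadget has at most $11\cdot8^t$ columns. In each row, the pivot comes after all other parents.

**Columns.** Order the $K$ columns as $C_1<W<C_2$. Here $C_1$ is a gadget in the order (1), and $C_2$ is a gadget in the reverse order. The set $W$ holds the remaining columns, so $|W|\ge(1-\varepsilon)K$.

**Rows.** For $a=1,2$, the block $S_a$ has one row $(a,k)$ with pivot $k$ for every column $k$. If $k\in C_a$, this is the gadget row of $k$. Otherwise it is a *feed row of type $a$*.

The block $S_3$ consists of further feed rows. Each column of $C_1$ is the pivot of one row of type 2, and each column of $C_2$ is the pivot of one row of type 1. Finally, split $W$ into at most $\varepsilon K+1$ groups of size at most $\lceil1/\varepsilon\rceil$. Each group gets one row of type 1, whose parents include the whole group and whose pivot is any member of it. For large $K$,
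$$2K<J\le(2+3\varepsilon)K\le3K.$$
For $a=1,2$, wire the family of all feed rows of type $a$ into the layer $V_t$ of $C_a$.

**Optional edges.** A feed row $j$ may receive additional parents from a set $W_j\subseteq W$. For $j=(1,k)$, this set consists of the columns of $W$ before $k$. For $j=(2,k)$, it consists of those after $k$. For $j\in S_3$, it consists of those that are not already parents of $j$.

For any choice of optional edges, $k$ is the last parent of $(1,k)$ and the first parent of $(2,k)$. Thus both blocks are triangular. These two rows have only the parent $k$ in common, which gives the subset condition. Since $S_3$ covers all columns, the graph is admissible.

Given a set $B$ of rows, a parent of $j\in B$ is *private* if it has no other child in $B$. Call $B$ *exposed* if one of its rows has a private pivot or two private parents. Call $B$ *even* if every column has an even number of children in $B$.

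**Lemma 4.** For every choice of optional edges, each nonempty set of fewer than $\delta_08^t$ rows is exposed.

**Lemma 5.** Let $\beta\in(0,1/2)$, and let the integer $m$ satisfy $(1+e^{-m\beta})/2\le2^{-(1-\varepsilon)}$. Let $w(B)\in[0,1]$, for $B\subseteq[J]$, be weights with sum at most $2^{(1-\varepsilon)^2K}$. One can choose at most $m$ optional edges per row so that
$$\sum_{B\text{ even}}w(B)\le5K\,2^{\mathrm{Ent}(\beta)J}.$$

### A.3 Proof of Theorem 2

*Step 0: Constants.* Choose $\eta_*<\eta_1<\eta_2<\eta$ and $\alpha\in(1-2\eta,\,1-2\eta_2)$. Put
$$\lambda=\frac{\alpha}{1-2\eta_2}<1,\qquad c_0=\frac{(\eta_2-\eta_1)^2}{2}.$$
Make the following choices in order.

1. Choose $\varepsilon\in(0,1/3)$ with $(1-\mathrm{Ent}(\eta_1))(2+3\varepsilon)\le(1-\varepsilon)^2$. This is possible because $\mathrm{Ent}(\eta_1)>1/2$.
2. Choose $0<\delta<\delta_0\varepsilon/176$ with $2^{\mathrm{Ent}(\delta)}\le e^{c_0/2}$.
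3. Choose $\beta\in(0,1/2)$ and $0<\kappa<\min\{\alpha/2,\ \alpha-(1-2\eta),\ \lambda(\eta_2-\eta_1)\}$ so small that, with $L=1+\kappa/(2\lambda\eta_2)$,
$$L^3\,2^{3\mathrm{Ent}(\beta)/2}\le\lambda^{-\delta/2}. \tag{2}$$
4. Choose $m$ as in Lemma 5.

This order is legitimate because the bound in Lemma 4 does not depend on the optional edges.

*Step 1: Choose the graph.* Take the law of $\xi\in\{\pm1\}^J$ with independent coordinates, each equal to $-1$ with probability $\eta_2$. Let $\nu$ be its restriction, without renormalization, to vectors with at least $\eta_1J$ negative entries. Then
$$\max_\xi\nu(\xi)\le\eta_2^{\eta_1J}(1-\eta_2)^{(1-\eta_1)J}\le2^{-\mathrm{Ent}(\eta_1)J}.$$
Put $w(B)=\big(\sum_\xi\nu(\xi)\prod_{j\in B}\xi_j\big)^2\le1$. By Parseval's identity,
$$\sum_Bw(B)=2^J\sum_\xi\nu(\xi)^2\le2^{(1-\mathrm{Ent}(\eta_1))J}\le2^{(1-\varepsilon)^2K}.$$
Choose the optional edges by Lemma 5. The in-degree is at most $d=44+\lceil1/\varepsilon\rceil+m$, which proves (a).

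*Step 2: Choose the tables.* Let $\chi_j(h)=\prod_{k\in\mathrm{pa}(j)}h_k$. List the parents of $j$ other than its pivot as $k_1,k_2,\dots$, and set
$$f_j(h)=\chi_j(h)\Big(\alpha+\kappa\sum_i2^{-i}h_{k_i}\Big). \tag{3}$$
The bracket lies in $(1-2\eta,1)$, and changing any one parent reverses the sign of $f_j$. The value $|f_j|$ determines the parents $k_i$, and the sign then determines the pivot. Different parent configurations give values at least $\gamma=\kappa2^{-d}$ apart. This proves (b).

Every monomial of (3) contains the pivot and omits at most one parent. Thus $f_j$ averages to zero over its pivot, and also over any two parents. If $1\le|B|\le\delta K$, then $B$ is exposed by Lemma 4. Averaging first over the private parents of the relevant row gives
$$\mathbb E\prod_{j\in B}X_j=\mathbb E\prod_{j\in B}f_j(H)=0.$$
This proves (c).

*Step 3: Bound a less noisy model.* Densities, norms and Fourier coefficients are taken with respect to $\mathbb U$. Let $p$ be the density of $X$, and let $q$ be its density when the tables are $f_j/\lambda$. Then $\hat p(B)=\lambda^{|B|}\hat q(B)$.

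In the latter model write $X_j=\chi_j(H)\xi_j$. Given $H$, the $\xi_j$ are independent. Each equals $-1$ with a probability within $\kappa/(2\lambda)<(\eta_2-\eta_1)/2$ of $\eta_2$. Split $q=q_1+q_2$, where $q_1$ is the contribution of outcomes with at least $\eta_1J$ negative $\xi_j$. Hoeffding's inequality gives
$$\|q_2\|_1\le e^{-c_0J}. \tag{4}$$

Let $q_0$ be the subprobability density of $(\chi_j(H)\xi_j)_j$ when $H$ is uniform and $\xi$ is independently weighted by $\nu$. Comparing the noise probabilities one coordinate at a time gives $0\le q_1\le L^Jq_0$. Also, $\hat q_0(B)^2$ equals $w(B)$ if $B$ is even and vanishes otherwise. By Lemma 5, inequality (2) and $J\le3K$,
$$\|q_1\|_2\le L^J\sqrt{5K}\,2^{\mathrm{Ent}(\beta)J/2}\le\sqrt{5K}\,\lambda^{-\delta K/2}. \tag{5}$$

*Step 4: Restore the noise.* Let $T$ multiply the Fourier coefficient at $B$ by $\lambda^{|B|}$ if $|B|>\delta K$, and by zero otherwise. By (c), $p-1=Tq_1+Tq_2$. From (5),
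$$\|Tq_1\|_1\le\|Tq_1\|_2\le\sqrt{5K}\,\lambda^{\delta K/2}.$$
Multiplying every coefficient by $\lambda^{|B|}$ is a Markov operator, so it does not increase the $L^1$ norm. The operator $T$ differs from it by removing at most $2^{\mathrm{Ent}(\delta)J}$ coefficients. For $q_2$, each of these has absolute value at most $\|q_2\|_1$. From (4),
$$\|Tq_2\|_1\le\big(1+2^{\mathrm{Ent}(\delta)J}\big)e^{-c_0J}\le2e^{-c_0K}.$$
Adding the two bounds proves (d) for a suitable $c>0$ and all large $K$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

Put $r=\lfloor\delta K/2\rfloor$. Let $F(f)$ be the matrix with entries $\prod_{j\in B}f_j(h)$, indexed by sets $|B|\le r$ and configurations $h$. The vector $F(f)\pi$ encodes the marginals of order $r$. Its entry at $B=\emptyset$ is the total mass.

At $f_j=\chi_j$, the rows of $F$ are distinct characters. Indeed, the symmetric difference of two distinct index sets is exposed by Lemma 4, and hence is not even. So some maximal minor of $F$ is a nonzero polynomial in the tables. It follows that $F$ has full row rank on an open set of full measure, both for $\Gamma$ and for $\tilde\Gamma$.

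For such an $f$, any positive $\pi$ and any $\tilde f$ close enough to $f$, put
$$\tilde\pi=\pi+F(\tilde f)^{+}\big(F(f)-F(\tilde f)\big)\pi,$$
where $F^+=F^\top(FF^\top)^{-1}$. By continuity $\tilde\pi$ is positive, and it satisfies
$$F(\tilde f)\tilde\pi=F(f)\pi. \tag{6}$$

It remains to arrange faithfulness. Let $\mathcal Z$ be the set of solutions $(f,\pi,\tilde f,\tilde\pi)$ of (6) with interior nondegenerate parameters and both matrices of full row rank. The equations with $B\neq\emptyset$ have surjective derivative in the probability vector $\pi$ alone, and also in $\tilde\pi$ alone. Hence $\mathcal Z$ is a manifold, and its projections to $(\tilde f,\tilde\pi)$ and to $(f,\pi,\tilde f)$ are submersions.

By Meek's theorem and the first projection, the points with unfaithful $(\tilde f,\tilde\pi)$ form a null subset of $\mathcal Z$. By Fubini's theorem, almost every nonempty fiber of the second projection contains a point outside this subset. Almost every $(f,\pi)$ is faithful as well. This proves Theorem 3.

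For Corollary 1, the upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $\eta=1/4$ and $s$ latent variables, letting $\tilde\Gamma$ have one additional edge in $S_3$. Both graphs are admissible and have span at most $s$. Add to both models the same $K-s$ independent latent variables, each with one pure child in each block and with faithful parameters. The graphs differ, but the marginals of order $\lfloor\delta s/2\rfloor$ agree. ∎

### A.5 Proof of Theorem 4

(a) Fix $\eta'\in(\eta,\eta_*)$ and put $b=1/2-\mathrm{Ent}(\eta')>0$. For a model in the class, let $E$ be the set of points within Hamming distance $\eta'J$ of one of the at most $2^K$ vectors $(\operatorname{sign}f_j(h))_j$. Hoeffding's inequality and $K\le J/2$ give
$$\mathbb P(X\notin E)\le e^{-2(\eta'-\eta)^2J},\qquad \mathbb U(E)\le2^{K+\mathrm{Ent}(\eta')J-J}\le2^{-bJ}.$$
Each sign function depends on at most $d$ columns, so there are at most $(K^d2^{2^d})^J$ possible sets $E$.

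Take $N=\lceil(d\log_2K+2^d+1)/b\rceil$ samples, and reject $\mathbb U$ if one such set contains them all. The error under $\mathbb U$ is at most $2^{-J}$. Under any model in the class it is at most $Ne^{-2(\eta'-\eta)^2J}$.

(b) By Meek's theorem, we can perturb the tables and latent marginals in Theorem 2 to obtain a BLCM. A small enough perturbation has the stated properties and lies within $2e^{-cK}$ of $\mathbb U$.

For the second model, exchange two observed variables in $S_1$, one with a single parent and one with several. This changes the graph, even up to column permutation, and preserves both the blocks and the distance to $\mathbb U$. The laws of $N$ samples are then within $2Ne^{-cK}$ of $\mathbb U^{\otimes N}$, and within $4Ne^{-cK}$ of each other. Both claims follow, since the two errors of any test sum to at least one minus the total variation distance. ∎

## B Proof of lemmas

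*Proof of Lemma 2.* Choose $R\subseteq S_3$ with $|R|\le2d|I|$ such that $\mathrm{pa}(I)\subseteq\mathrm{pa}(R)$ in both models. For $a=1,2$, choose $A_a\subseteq S_a$ that contains, for each model, a closed set whose parents include $\mathrm{pa}(R)$. We can take $|A_a|\le2ds|R|$. Then add the rows of $I\setminus(R\cup A_1)$ to $A_2$. The sets $R,A_1,A_2$ are disjoint, and their total size is at most $(1+2d+8d^2s)|I|\le11d^2s|I|$.

Work in either model. For each configuration $u$ of $\mathrm{pa}(R)$, define the nonzero matrix
$$M_u(x,y)=\mathbb P(X_{A_1}=x,\ X_{A_2}=y,\ H_{\mathrm{pa}(R)}=u).$$
Let $A\subseteq A_1$ be the closed set for this model. The columns of $M_u$ lie in the tensor product of
$$\operatorname{span}\{\mathbb P(X_A\mid H=h):h_{\mathrm{pa}(R)}=u\}$$
with the space of all functions of $x_{A_1\setminus A}$. By Lemma 1, these subspaces are linearly independent as $u$ varies. The same argument applies to the row spaces. Consequently, the column space of $M=\sum_uM_u$ is the direct sum of the column spaces of the $M_u$.

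The given marginals determine $M$. For $j\in R$, they also determine
$$M^{(j)}(x,y)=\mathbb E\big[X_j\mathbf 1\{X_{A_1}=x,\ X_{A_2}=y\}\big]=\sum_uf_j(u)M_u(x,y).$$
There is a unique operator $D_j$ on the column space of $M$ with $D_jM=M^{(j)}$. It acts as the scalar $f_j(u)$ on the column space of $M_u$. The vectors $f_R(u)$ are distinct by Assumption 1. The joint eigenvalues of the $D_j$ therefore recover these vectors, and the corresponding spectral projections recover each $M_u$ from $M$.

Thus $(f_R(H),X_{I\setminus R})$ has the same law in both models. For $i\in I\setminus R$ we have $f_i(H)=\mathbb E[X_i\mid f_R(H)]$, because $f_R(H)$ determines the parents of $i$. The claim follows. ∎

*Proof of Lemma 3.* Let each row draw $20$ columns independently and uniformly. For a set of $b$ rows, reveal its $20b$ draws in sequence. Each repeats an earlier draw with conditional probability at most $20b/n$. If there are at most $5b$ repeats, then at least $10b$ columns are drawn exactly once. Hence the probability that some set of $b$ rows fails is at most
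$$\Big(\frac{e\rho n}{b}\Big)^b2^{20b}\Big(\frac{20b}{n}\Big)^{5b}=\Big(e\rho\,2^{20}\,20^5\,(b/n)^4\Big)^b.$$
For small $\delta_0$, this is at most $4^{-b}$ whenever $1\le b\le\delta_0n$. These bounds sum to less than one. ∎

*Proof of Lemma 4.* Let $B$ be nonempty and not exposed. If $B$ contained only gadget rows, take a gadget that it meets. The row of $B$ in that gadget whose pivot is last in the order (1) would have a private pivot. So $B$ contains feed rows.

Suppose it contains $e\ge1$ feed rows of type 1 and at most $e$ of type 2. The other case is identical, with $C_2$ in place of $C_1$. Let $v_i$ and $u_i$ count the gadget rows of $B$ with pivots in the layers $V_i$ and $U_i$ of $C_1$. Put $v_{t+1}=e$.

Consider a layer $Z$ of $C_1$. Suppose that $a$ rows of $B$ are wired into $Z$, and that $y$ columns of $Z$ have exactly one child among these $a$ rows. Let $z$ count the gadget rows of $B$ with pivots in $Z$. Apart from the $a$ wired rows, only these $z$ rows and feed rows of type 2 can meet $Z$, each through its pivot alone. So at least $y-z-e$ of the $y$ columns are private. No row has two private parents, which gives
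$$z\ge y-a-e. \tag{7}$$

*Shrinking layers.* If $e\le v_{i+1}\le\delta_08^i$, then Lemma 3 and (7) give
$$v_i\ge10v_{i+1}-v_{i+1}-e\ge8v_{i+1}.$$
If $e>\delta_08^t$, we are done. Otherwise, apply this inequality for $i=t,t-1,\dots$ as long as its hypothesis holds. We reach an index $0\le i\le t$ with
$$v_i\ge\max\{e,\ \delta_08^{i-1}\}.$$
This happens at $i=0$ at the latest, because then $v_0\ge e\ge1$.

*Growing layers.* Suppose that $0\le i\le t$ and $a=v_i+u_i\ge\max\{e,\delta_08^{i-1}\}$. We claim that
$$u_{i+1}\ge\max\{e,\ \delta_08^i\}.$$
The disjoint triples give $y\ge3a$ in the layer $U_{i+1}$, so (7) yields $u_{i+1}\ge a\ge e$. This proves the claim if $a\ge\delta_08^i$. Otherwise Lemma 3 gives $y\ge10a$, and then $u_{i+1}\ge8a\ge\delta_08^i$.

Starting from the index found among the shrinking layers, induction gives $|B|\ge u_{t+1}\ge\delta_08^t$. ∎

*Proof of Lemma 5.* For $k\in W$, let $n_k(B)$ count the feed rows $j\in B$ with $k\in W_j$. Call $B$ *spread* if $n_k(B)\ge\beta K$ for every $k\in W$.

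We first count the even sets that are not spread, for any choice of optional edges. Fix $k\in W$. The rows $(1,l)$ with $l\le k$ and $(2,l)$ with $l>k$ form a block diagonal matrix with unit triangular blocks. They are therefore linearly independent over $\mathbb F_2$, and an even set is determined by its other rows. All but two of those other rows are feed rows with $k\in W_j$. The exceptions are $(2,k)$ and the row of $S_3$ assigned to the group of $k$.

So at most $4\cdot2^{\mathrm{Ent}(\beta)J}$ even sets have $n_k(B)<\beta K$. Summing over $k$, the even sets that are not spread have total weight at most $4K\,2^{\mathrm{Ent}(\beta)J}$.

Now choose the optional edges at random. Each feed row $j$ makes $m$ independent uniform draws from $[2K]$. It receives those columns of $W_j$ that it draws an odd number of times. For $Y\subseteq W$, the expected value of $-1$ raised to the number of its optional parents in $Y$ is
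$$(1-|Y\cap W_j|/K)^m\in\big[0,\ e^{-m|Y\cap W_j|/K}\big].$$
For a spread set $B$, Fourier inversion on $\mathbb F_2^W$ therefore gives
$$\Pr(B\text{ is even})\le2^{-|W|}\sum_{Y\subseteq W}\prod_{k\in Y}e^{-mn_k(B)/K}\le\Big(\frac{1+e^{-m\beta}}2\Big)^{|W|}\le2^{-(1-\varepsilon)^2K}.$$
The expected total weight of the even spread sets is thus at most $1$. Fix an outcome for which this weight is at most $1$, and add the two bounds. ∎
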